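\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\K}{K}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{Progressive descriptions and the golden ratio in deterministic-control quantum Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the deterministic-control quantum Turing machine model, the Kolmogorov complexity $\K(\rho)$ of a state is the length of a shortest program that prepares it to any requested precision. We study progressive descriptions, that is, single programs whose initial segments prepare larger and larger parts of a state. We prove that every computable $n$-qubit state $\rho$ has a program in which, for every $m\le n$, the reduced state $\rho_m$ of the first $m$ qubits is prepared by an initial segment of length at most $\varphi\K(\rho_m)+O(n\log(n\K(\rho)))$, where $\varphi=(1+\sqrt5)/2$. The constant $\varphi$ cannot be lowered, even for pure product states of two qubits. For binary strings the corresponding constant is $1$. More generally, we determine all the segment lengths that can be guaranteed from upper bounds on the complexities $\K(\rho_m)$, up to a term that is logarithmic for fixed $n$. Our lower bound also gives three-qubit states on which the chain rule stated for this complexity by Lemus et al., and the symmetry of their complexity of correlations, fail by $\K(\rho)-O(\log\K(\rho))$.
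\end{abstract}

\section{Introduction}

The Kolmogorov complexity of a string is the length of a shortest program that prints it~\cite{LV}. The chain rule of Kolmogorov and Levin~\cite{ZL} says that describing a string in stages costs almost nothing: a shortest program for $x$, followed by a shortest program for $y$ given $x$, is a nearly shortest program for $xy$. Barmpalias and Lewis-Pye~\cite{BL} extended this to infinitely many stages. Every binary sequence has a code from which its first $m$ bits can be recovered by reading at most their prefix-free complexity plus $\log m+O(1)$ bits. In Shannon's theory, the analogous question for lossy codes is known as successive refinement~\cite{EC}.

There are several extensions of Kolmogorov complexity to quantum states, based on classical programs~\cite{Vit}, on quantum programs~\cite{BDL}, or on a universal density matrix~\cite{Gacs}. We work with the one of Lemus, Faleiro, Mateus, Paunkovi\'c and Souto~\cite{Lemus}, which uses the deterministic-control quantum Turing machines (dcq-TM) of~\cite{MSS}. Here $\K(\rho)$ is the length of a shortest classical program that, given any precision, outputs a state that close to $\rho$. The role of a prefix is played by the reduced state $\sigma$ of the first few qubits. Theorem~6.2 of~\cite{Lemus} states the chain rule
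\begin{equation}\label{eq:claimed}
\K(\rho)=\K(\sigma)+\K(\rho\mid\bs\sigma)+O(\log(n\K(\rho)))
\end{equation}
for $n$-qubit states $\rho$, where $\bs\sigma$ is the density matrix of $\sigma$, given as classical data. This rule is used there to show that a measure of correlations is symmetric.

In this paper we ask what it costs to describe a quantum state in stages. Equation~\eqref{eq:claimed} would make two stages essentially free. We show that they are not, so that Equation~\eqref{eq:claimed} does not hold, and we find the worst-case cost for every number of stages.

The closest earlier work concerns shortest programs for computable infinite sequences. Durand, Shen and Vereshchagin~\cite{DSV} showed that their length is not bounded by any computable function of the largest complexity of a prefix given its length; see also~\cite{Ver}. Muchnik, Shen, Vereshchagin and Vyugin~\cite{MSVV} used games and probabilistic arguments to construct programs from which no shorter program for the same task can be cheaply obtained. Bauwens~\cite{Bau} showed that symmetry of information fails by a linear term for online complexity. These works do not consider nested programs for a chain of computable objects. Our upper bound borrows two tools: the online decomposition of an enumerable tree of bounded width into paths, as in~\cite[Lemma~2]{Ver}, and the counting of light edges of Sleator and Tarjan~\cite{ST}.

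\subsection{Overview of results}

Let $\rho_1,\dots,\rho_r$ be computable states, each a prefix of the next, with $\rho_r$ on $n$ qubits. Suppose that $\K(\rho_j)\le k_j$, where $k_1\le\dots\le k_r$. We want one program in which $\rho_j$ is computed by an initial segment of length about $\ell_j$, where $\ell_1\le\dots\le\ell_r$.

\begin{itemize}
\item We construct two-qubit product states for which any two-stage description, up to logarithmic terms, either spends $\K(\rho_2)$ bits on the first stage or spends $\K(\rho_1)+\K(\rho_2)$ bits in total (Theorem~\ref{thm:lower}). This holds however the first program is chosen.

\item We show that this is the only obstruction, for any number of stages. The lengths $\ell_j$ can be guaranteed exactly when $\ell_i\ge k_i$ for all $i$ and
\[
\ell_j\ge k_i\quad\text{or}\quad \ell_i\ge k_i+k_j\qquad\text{for all }j<i,
\]
up to an additive term $O(n+r\log(rk_r))$ (Theorems~\ref{thm:upper} and~\ref{thm:converse}).

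\item We deduce that, up to such additive terms, the least constant $c$ for which the lengths $c\K(\rho_j)$ can always be achieved is the golden ratio. It is the same for two stages as for all $n$ (Theorem~\ref{thm:golden}).

\item As a by-product, we find three-qubit states for which the sum $\K(\sigma)+\K(\rho\mid\bs\sigma)$ is asymptotically twice $\K(\rho)$, and for which the complexity of correlations of~\cite{Lemus} is far from symmetric (Corollary~\ref{cor:chain}).
\end{itemize}

Section~\ref{sec:prelim} recalls the complexity of strings and of states, and Section~\ref{sec:def} defines progressive descriptions. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:golden} combines them, and Section~\ref{sec:disc} discusses what remains open. Three elementary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

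Logarithms are binary. Inside $O(\cdot)$, we read $\log x$ as $\log(x+2)$. The implied constants depend only on the reference machines.

\subsection{Kolmogorov complexity of strings}

For strings, and for finite objects encoded as strings, $\K(x\mid y)$ is the plain conditional complexity~\cite{LV}. There are fewer than $2^{d+1}$ strings with $\K(x\mid y)\le d$, and they can be enumerated from $y$ and $d$. We also use the standard inequality
\begin{equation}\label{eq:pair}
\K(x,x'\mid y)\le \K(x\mid y)+2\K(x'\mid x,y)+O(1).
\end{equation}
The next lemma expresses the fact that finite objects can be described in stages at almost no cost. It is a simple finite form of the layered coding of~\cite{BL}.

\begin{lemma}[Nested names]\label{lem:names}
Let $d_1\le\dots\le d_r$ be natural numbers. Let $E$ be a computably enumerable set of tuples $(g_1,\dots,g_r)$ with at most $2^{d_j}$ distinct initial parts $(g_1,\dots,g_j)$ for each $j$. Then every tuple in $E$ has a name of $d_r+r$ bits whose first $d_j+j$ bits determine $(g_1,\dots,g_j)$, for every $j$. The decoding algorithm needs only the numbers $d_j$ and the enumeration of $E$.
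\end{lemma}

\subsection{Kolmogorov complexity of quantum states}

A dcq-TM has a classical tape and a tape of qubits. A classical deterministic control applies gates from a fixed finite universal set with computable entries. We never use quantum inputs, so we write $\mathsf T(p,y)$ for the quantum output of a machine $\mathsf T$ on the classical input $(p,y)$.

We fix a universal dcq-TM $\mathsf U$ such that every dcq-TM $\mathsf T$ has a string $c_{\mathsf T}$ with $\mathsf U(c_{\mathsf T}p,y)=\mathsf T(p,y)$ for all $p$ and $y$. It is obtained from the universal machine of~\cite{MSS,Lemus} by reading a self-delimiting machine index from the front of the program. Let $D$ denote the trace distance.

\begin{definition}[Complexity of a state~\cite{Lemus}]
A string $p$ is a \emph{program for} $\rho$ if $D(\mathsf U(p,\nu),\rho)\le1/\nu$ for every integer $\nu\ge1$, called the precision. A state is \emph{computable} if it has a program, and $\K(\rho)$ is the least length of one. For a string $x$, $\K(\rho\mid x)$ is the least length of a string $q$ with $D(\mathsf U(q,(x,\nu)),\rho)\le1/\nu$ for every $\nu\ge1$.
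\end{definition}

Programs for $\rho$ and classical programs that approximate the matrix $\bs\rho$ can be effectively converted into each other with constant overhead~\cite[Theorems~4.1 and~5.2]{Lemus}. One direction simulates the gates, and the other searches for a circuit whose output is close to a given matrix. Both work equally well in the presence of a classical condition. We therefore specify states by classical algorithms.

In $\K(\rho\mid\bs\sigma)$, the program is given any index of a machine that approximates $\bs\sigma$. A program for $\sigma$ supplies such an index, so
\begin{equation}\label{eq:cond}
\K(\rho\mid p)\le\K(\rho\mid\bs\sigma)+O(1)\qquad\text{for every program $p$ for $\sigma$.}
\end{equation}
All our statements also hold if $\bs\sigma$ is instead supplied by an oracle that returns approximations.

\section{Definition of progressive descriptions}\label{sec:def}

The \emph{$m$-prefix} of a state is the reduced state of its first $m$ qubits.

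\begin{definition}[Progressive description]
A \emph{chain} is a sequence $\rho_1,\dots,\rho_r$ in which $\rho_r$ is a computable $n$-qubit state and $\rho_j$ is its $n_j$-prefix, for some $1\le n_1<\dots<n_r=n$. A \emph{progressive description} of the chain is a sequence of strings $p_1,\dots,p_r$, each an initial segment of the next, such that $p_j$ is a program for $\rho_j$.
\end{definition}

For two states of complexities $k_1\le k_2$ there are two obvious methods. We can describe $\rho_2$ at once, which gives lengths $(k_2,k_2)$ up to logarithmic terms. Or we can concatenate two shortest programs, which gives $(k_1,k_1+k_2)$. The next definition asks that each pair of stages, taken alone, has room for one of these methods.

\begin{definition}[Admissible lengths]
Let $k=(k_1,\dots,k_r)$ and $\ell=(\ell_1,\dots,\ell_r)$ be nondecreasing sequences of positive integers. We call $\ell$ \emph{admissible} for $k$ if $\ell_i\ge k_i$ for all $i$ and
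\begin{equation}\label{eq:adm}
\ell_j\ge k_i\quad\text{or}\quad\ell_i\ge k_i+k_j\qquad\text{for all }j<i.
\end{equation}
\end{definition}

With three or more stages, concatenation does not reach all admissible lengths. Take $k=(2,3,4)$, in units of some large number of bits. If the first stage has length $2$, concatenating shortest programs gives $(2,5,9)$ or $(2,6,6)$. However, $(2,5,6)$ is admissible.

\section{States that cannot be described cheaply in two stages}\label{sec:lower}

We first show that nothing improves on the two obvious methods in the worst case. We need one combinatorial lemma. The \emph{weight} of a set $P$ of strings is $\mu(P)=\sum_{p\in P}2^{-|p|}$.

\begin{lemma}\label{lem:list}
Let $1\le a\le b$ be integers and $M=(b+2)2^{b-a}$. Suppose that each string $p$ with $|p|\le b$ has a set $R(p)$ of at most $2^{a+b+1-|p|}$ elements, and let $S$ be a finite set with $|S|\ge2^{b+2}$. Then there is a list $L\in S^M$ such that $\mu(P)>2^{-a}$ whenever $\bigcup_{p\in P}R(p)$ contains all the entries of $L$.
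\end{lemma}

\begin{theorem}\label{thm:lower}
For all integers $1\le a\le b$ there are pure one-qubit states $\alpha,\beta$ with real amplitudes such that
\begin{equation}\label{eq:small}
\K(\alpha)\le a+O(\log b),\qquad \K(\alpha\otimes\beta)\le b+O(\log b),\qquad \K(\alpha\mid\bs\beta)=O(\log b),
\end{equation}
and every program $p$ for $\alpha$ satisfies
\begin{equation}\label{eq:dichotomy}
|p|>b\qquad\text{or}\qquad |p|+\K(\beta\mid p)>a+b.
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi(\theta)$ be the pure state $\cos\theta\ket0+\sin\theta\ket1$. For $\theta,\theta'\in[0,1]$,
\begin{equation}\label{eq:angle}
\tfrac12|\theta-\theta'|\le D(\psi(\theta),\psi(\theta'))\le|\theta-\theta'|.
\end{equation}
Put $V=2(b+2)^22^b$ and $\beta_v=\psi(v/V)$ for $0\le v<V$. For $|p|\le b$, let $R(p)$ be the set of $v$ such that, for some $q$ with $|p|+|q|\le a+b$, the output $\mathsf U(q,(p,5V))$ is a one-qubit state at distance less than $1/(4V)$ from $\beta_v$. By Equation~\eqref{eq:angle}, each $q$ contributes at most one $v$. So $|R(p)|\le2^{a+b+1-|p|}$. The relation $v\in R(p)$ is computably enumerable, and it holds whenever $|p|+\K(\beta_v\mid p)\le a+b$.

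Algorithm~\ref{alg:main} maintains an interval $[\theta,\theta+\delta]$ for the angle of $\alpha$, a set $S$ of available values of $v$, and a set $X$ of discarded programs. In each \emph{test}, the values on one list commit to the current angle with growing precision. This forces programs for $\alpha$ to commit as well. If enough of them do, we give up the list and move the angle away from them. During a test, a \emph{witness} for $v$ is a string $p\notin X$ such that $|p|\le b$, $v\in R(p)$, and $\mathsf U(p,20/\delta_0)$ is a one-qubit state at distance less than $\delta_0/10$ from $\psi(\theta)$. Witnesses can be enumerated.

\begin{center}
\begin{algorithm}[H]
\caption{Construction of the angle of $\alpha$.}\label{alg:main}
\textbf{Parameters:} integers $1\le a\le b$, and $M=(b+2)2^{b-a}$\;
$\theta\leftarrow0$, $\delta\leftarrow1$, $S\leftarrow\{0,\dots,V-1\}$, $X\leftarrow\emptyset$\;
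\For{\textnormal{round} $1,2,\dots$}{
\ForEach{$L\in S^M$, \textnormal{in lexicographic order,}}{
(Test of $L$) $\delta_0\leftarrow\delta$\;
\Repeat{\textnormal{every entry $v$ of $L$ has a witness $p_v$}}{
$\delta\leftarrow\delta/2$\;
Announce $(v,\theta,\delta)$ for every entry $v$ of $L$\;
Run one more step of the enumeration of witnesses\;
}
$P\leftarrow\{p_v: v\text{ is an entry of }L\}$\;
\If{$\mu(P)>2^{-a}$}{
(Jump) Add $P$ to $X$ and remove the entries of $L$ from $S$\;
$\theta\leftarrow\theta+\delta_0/2$, $\delta\leftarrow\delta_0/2$\;
Go to the next round\;
}}}
\end{algorithm}
\end{center}

\emph{Some test never ends.} The strings of length at most $b$ have total weight $b+1$, and each jump adds weight more than $2^{-a}$ to $X$. So there are fewer than $(b+1)2^a$ jumps. They remove at most $(b+1)2^aM\le V/2$ values, so $|S|\ge V/2\ge2^{b+2}$ at all times. In each round, the test of the list given by Lemma~\ref{lem:list} can only end in a jump. Hence each round either ends in a jump or contains a test that never ends, and the second case must eventually occur.

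Let $\theta^*$ be the value of $\theta$ in this last test, and let $v$ be an entry of its list that has no witness. Set $\alpha=\psi(\theta^*)$ and $\beta=\beta_v$. The intervals at the beginnings of successive tests are nested, so all of them contain $\theta^*$.

\emph{Proof of Equation~\eqref{eq:dichotomy}.} Suppose that $p$ was discarded in a test with values $\theta$ and $\delta_0$. Then $\theta^*-\theta\ge\delta_0/2$, so
\[
D(\mathsf U(p,20/\delta_0),\alpha)>\delta_0/4-\delta_0/10>\delta_0/20,
\]
and $p$ is not a program for $\alpha$. Consequently, in the last test a program $p$ for $\alpha$ with $|p|\le b$ meets every requirement for a witness except possibly $v\in R(p)$. As $v$ has no witness, $v\notin R(p)$. Thus $|p|+\K(\beta\mid p)>a+b$.

\emph{Proof of Equation~\eqref{eq:small}.} The rational number $\theta^*$ is computable from $a$, $b$ and the number of jumps. This gives the first bound. Since $v$ is never removed from $S$, no test that announces a triple $(v,\theta,\delta)$ ends in a jump. Therefore each such triple satisfies $\theta\le\theta^*\le\theta+\delta$. The last test announces such triples with $\delta\to0$. So from $a$, $b$ and $v$ we can approximate both $\alpha$ and $\beta$ to any precision, which gives the second bound. The third follows because $v$ can be read from an approximation of $\bs\beta$, given $b$.
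\end{proof}

Suppose that $a$ is far enough below $b$ that $\K(\alpha)\le b$. A gap of a suitable constant times $\log b$ is enough. For a shortest program $p$ for $\alpha$, Equations~\eqref{eq:dichotomy} and~\eqref{eq:cond} give $\K(\alpha)+\K(\beta\mid\bs\alpha)\ge a+b-O(1)$. Also $\K(\beta\mid\bs\alpha)\le\K(\beta)+O(1)\le\K(\alpha\otimes\beta)+O(1)$. Comparing with Equation~\eqref{eq:small}, we obtain
\begin{equation}\label{eq:profile}
\K(\alpha)=a+O(\log b),\qquad \K(\beta\mid\bs\alpha),\ \K(\beta),\ \K(\alpha\otimes\beta)=b+O(\log b).
\end{equation}

\subsection{The chain rule and the complexity of correlations}

The complexity of correlations of a bipartite state is defined in~\cite{Lemus} by
\[
C(A:B)=\K(\rho_{AB}\mid\bs\rho_B)-\K(\rho_A\mid\bs\rho_B).
\]

\begin{corollary}\label{cor:chain}
For every large $b$ there is a pure three-qubit state $\rho_{AB}$, where $A$ consists of the first two qubits, such that
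\[
\K(\rho_{AB}),\ \K(\rho_A),\ \K(\rho_{AB}\mid\bs\rho_A)=b+O(\log b).
\]
In particular, Equation~\eqref{eq:claimed} fails. Moreover, $C(A:B)=O(\log b)$ and $C(B:A)=b+O(\log b)$.
\end{corollary}

\begin{proof}
Choose $a=b-O(\log b)$ so that Equation~\eqref{eq:profile} holds. Let $W$ be the isometry with $W\ket0=(\ket{00}+\ket{11})/\sqrt2$ and $W\ket1=(\ket{10}-\ket{01})/\sqrt2$, and put $\rho_{AB}=\alpha\otimes W\beta W^\dagger$. Since $\beta$ has real amplitudes, $W\beta W^\dagger$ is maximally entangled. So $\rho_A=\alpha\otimes I/2$ and $\rho_B=I/2$. Fixed algorithms convert between the matrices of $\rho_{AB}$ and $\alpha\otimes\beta$, and between those of $\rho_A$ and $\alpha$, while $\rho_B$ is a constant. All the claims now follow from Equation~\eqref{eq:profile}.
\end{proof}

The factor of two is the largest possible, since $\K(\sigma)$ and $\K(\rho\mid\bs\sigma)$ are each at most $\K(\rho)+O(\log n)$.

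\begin{remark}
The proof of~\cite[Theorem~6.2]{Lemus} describes $\rho$ by its position among the programs that agree with $\sigma$ up to a precision $s_0$. The cost of specifying $s_0$ is not counted, and the resulting bound is then used at every precision. The index that describes $\sigma$ is also chosen separately for each precision. The no-cloning theorem of~\cite{Lemus} does not depend on this argument.
\end{remark}

\section{Construction of progressive descriptions}\label{sec:upper}

We now show that conditions on pairs of stages are enough for all the stages at once.

\begin{theorem}\label{thm:upper}
Let $\ell$ be admissible for $k$. Every chain $\rho_1,\dots,\rho_r$ on $n$ qubits with $\K(\rho_j)\le k_j$ for all $j$ has a progressive description with
\[
|p_j|\le\ell_j+O(n+r\log(rk_r))\qquad(1\le j\le r).
\]
\end{theorem}

By Lemma~\ref{lem:names}, it is enough to find programs $g_j$ for the states such that each tuple $(g_1,\dots,g_j)$, \emph{as a finite object}, has complexity at most about $\ell_j$. Shortest programs need not have this property, so we construct other ones. At stage $i$, the two alternatives of Equation~\eqref{eq:adm} are used differently. If $\ell_i\ge k_i+k_j$, we can afford to name a precision beyond which there is only one candidate for $\rho_j$. If $\ell_j\ge k_i$, we can afford to divide the candidates for $\rho_i$ into groups and give each group its own programs for $\rho_j$.

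For the rest of this section we fix the chain, $k$ and $\ell$. Replacing $\ell_j$ by $\min(\ell_j,2k_r)$ preserves admissibility, so we assume $\ell_r\le2k_r$.

\subsection{From states to trees}

The real and imaginary parts of the entries of $\bs\rho_1,\dots,\bs\rho_r$ are at most $2r4^n$ numbers $y\in[-1,1]$. For each of them, $y+\sqrt2/\kappa$ is rational for at most one positive integer $\kappa$. Fix $\kappa\le2r4^n+1$ that makes all these sums irrational. Let $x_j$ be the binary sequence that interleaves the binary expansions of the numbers $(y+1+\sqrt2/\kappa)/4\in(0,1)$ coming from $\bs\rho_j$. Let $x^j$ be the sequence of columns in $\{0,1\}^j$ whose rows are $x_1,\dots,x_j$, and let $u_j(t)$ consist of its first $t$ columns.

Let $\pi$ be a string that encodes $\kappa$, $k$, $\ell$ and the set $\{n_1,\dots,n_r\}$, the last as an $n$-bit mask. Then
\begin{equation}\label{eq:pi}
|\pi|=O(n+r\log k_r).
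\end{equation}
All algorithms below receive $\pi$, and $\K_\pi$ denotes the complexity of strings with $\pi$ added to the condition. A \emph{generator} of $x^j$ is a classical program that maps $(\pi,t)$ to $u_j(t)$ for every $t$. Together with $\pi$, it lets us approximate $\bs\rho_j$.

Conversely, the digits of an irrational number can be computed from its approximations. Given $j$ and a string $w$, we treat the outputs of $w$ as approximations of $\rho_j$, take partial traces, and print columns one at a time, each as soon as the approximations determine it. This produces a finite or infinite sequence $\xi_{j,w}$, which is $x^j$ if $w$ is a program for $\rho_j$.

For a finite sequence $z$ of columns, write $z^j$ for its first $j$ rows. Define
\begin{align*}
T_r&=\{z\in(\{0,1\}^r)^*:\text{for each $j$, $z^j$ is a prefix of some $\xi_{j,w}$ with }|w|\le k_j\},\\
T_j&=\{z^j:z\in T_r\}.
\end{align*}
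These are trees under the prefix order, and $x^j$ is an infinite path in $T_j$. The \emph{depth} of a node is its number of columns. We fix an enumeration of $T_r$, computable from $\pi$, that lists parents before children. It induces such an enumeration of every $T_j$.

A \emph{fork} is a node that has a sibling. We may discover only much later that a node is a fork, so we also use a notion that can be decided at once. We \emph{mark} the root of $T_j$. When another node $z$ of $T_j$ appears, we mark it if its nearest marked ancestor has two incomparable descendants among the nodes listed so far, including $z$. Put $N_j=2^{k_j+1}$.

\begin{lemma}\label{lem:marks}
The tree $T_j$ has at most $N_j$ maximal paths, at most $2N_j$ forks and at most $2N_j$ marked nodes. Every node has at most one unmarked child. Every descendant of the last marked node on $x^j$ lies on $x^j$.
\end{lemma}

For $0\le f\le i$, call $z\in T_i$ an \emph{$f$-checkpoint} if it is the root or if $z^j$ is marked for some $1\le j\le f$. Let $t_0=0$, and for $f\ge1$ let $t_f$ be the largest depth of a marked node on any of $x^1,\dots,x^f$. Thus $t_0\le t_1\le\dots\le t_r$, and $u_i(t_f)$ is the last $f$-checkpoint on $x^i$. By Lemma~\ref{lem:marks}, every fork on $x^j$ has depth at most $t_j$.

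\subsection{Grouping the candidates}

The next lemma turns short descriptions of finite parts of the sequences into equally short generators of the whole sequences.

\begin{lemma}\label{lem:group}
Let $0\le f\le h<i\le r$ and $\lambda\ge0$ be integers such that
\[
\ell_j\ge k_i\quad\text{and}\quad\K_\pi(u_j(t_f))\le\ell_j+\lambda\qquad(h<j\le i).
\]
Then there are a depth $\tau$ with $t_f\le\tau\le t_i$ and generators $g_{h+1},\dots,g_i$ of $x^{h+1},\dots,x^i$ such that
\begin{align}
\K_\pi(\tau,g_{h+1},\dots,g_j)&\le\ell_j+\lambda+e&&(h<j\le i),\label{eq:groupa}\\
\K_\pi(g_{h+1},\dots,g_i\mid u_i(t))&\le e&&(t\ge\tau),\label{eq:groupb}
\end{align}
where $e=O(\log(rk_r)+\log\lambda)$.
\end{lemma}

\begin{proof}
A \emph{track} is a growing sequence of nodes, each a child of the one before. We enumerate families $\mathcal F_i,\mathcal F_{i-1},\dots,\mathcal F_{h+1}$ of tracks, with $\mathcal F_j$ in $T_j$. Tracks are identified by their order of appearance, and different tracks may share nodes. The construction uses only $\pi,f,h,i$ and $\lambda$.

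\medskip\noindent\emph{Step 1: construction.} Cut $T_i$ into pieces by starting a new piece at every $f$-checkpoint and at every marked node. Every other node joins the piece of its parent. By Lemma~\ref{lem:marks}, the pieces are tracks. Admit a piece with first node $z$ to $\mathcal F_i$ if $z$ is marked, or as soon as we find that $\K_\pi(z^j)\le\ell_j+\lambda$ for all $h<j\le i$.

Now let $h<j<i$. Sort the tracks of $\mathcal F_{j+1}$ according to the projection of their first node to $T_j$. As they appear, collect the tracks with the same projection into \emph{groups} of $2^{\ell_{j+1}-\ell_j}$, opening a new group only when the previous one for that projection is full. The projections of the tracks in a group form a growing subtree of $T_j$ with a single root. We cut this \emph{group tree} into tracks as it grows, without waiting for the group to fill. Its root starts a track. A later node continues the track of its parent if it is the first child of that parent to appear in this group tree, and otherwise starts a new track. The tracks of all the group trees form $\mathcal F_j$.

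A node $z$ on an admitted piece determines one track at every level. Let $Y_i(z)$ be its piece, and let $Y_j(z)$ be the track containing $z^j$ in the tree of the group of $Y_{j+1}(z)$. These tracks can be computed from $z$. Downward induction on $j$ gives the following property:
\begin{equation}\label{eq:onto}
\text{every pair (track of $\mathcal F_j$, node on it) equals $(Y_j(z),z^j)$ for some $z\in T_i$.}
\end{equation}

\medskip\noindent\emph{Step 2: the number of tracks.} Put $Q=2^{\lambda+1}+4r+2(k_r+1)$. We have $N_i\le2^{\ell_j+1}$ for $h<j\le i$. Counting first nodes gives $|\mathcal F_i|\le2^{\ell_i+\lambda+1}+2N_i\le Q2^{\ell_i}$.

Let $h<j<i$. A track that does not start at the root of its group tree starts at a fork. By downward induction, the root of a group tree in $T_j$ is therefore the projection either of the first node of an admitted piece or of a fork in one of $T_{j+1},\dots,T_{i-1}$. There are at most $2^{\ell_j+\lambda+1}+2rN_i$ such roots, and each has at most one group that is not full. So the number of groups is at most
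\[
|\mathcal F_{j+1}|\,2^{\ell_j-\ell_{j+1}}+2^{\ell_j+\lambda+1}+2rN_i.
\]

It remains to count the tracks that do not start at the root of their group tree. Call a node of $T_j$ \emph{light} if it lies on at most half of the maximal paths of $T_j$ through its parent. This refers to the final tree and is used only in the analysis. Every node has at most one child that is not light. A node with $d\ge1$ children in a group tree thus has at least $d-1$ light children there, and it gives rise to exactly $d-1$ new tracks. By Equation~\eqref{eq:onto}, the total number of these tracks is at most the number of $z\in T_i$ for which $z^j$ is light. A path in $T_j$ has at most $\log N_j\le k_r+1$ light nodes, and $T_i$ is a union of at most $N_i$ paths. So this number is at most $(k_r+1)N_i$.

Together these bounds give $|\mathcal F_j|2^{-\ell_j}\le|\mathcal F_{j+1}|2^{-\ell_{j+1}}+Q$, and hence
\begin{equation}\label{eq:count}
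|\mathcal F_{h+1}|\le rQ\,2^{\ell_{h+1}}.
\end{equation}

\medskip\noindent\emph{Step 3: the tracks of the given chain.} Let $Y_i$ be the last piece on $x^i$. It starts at $u_i(t_f)$ or at a later marked node, so it is admitted. Its starting depth $s_i$ lies in $[t_f,t_i]$.

Suppose that $Y_{j+1}$ consists of all the nodes of $x^{j+1}$ from a depth $s_{j+1}\le t_i$ on. The tree of its group has root $u_j(s_{j+1})$ and contains the rest of $x^j$. Along $x^j$, the track changes only at forks, and these have depth at most $t_j\le t_i$. So one track $Y_j$ of this group tree consists of all the nodes of $x^j$ from a depth $s_j\in[s_{j+1},t_i]$ on.

Put $\tau=s_{h+1}$. Let $g_j$ be the program that runs the construction and, on input $t$, outputs the first $t$ columns of a deep enough node of $Y_j$. It is a generator of $x^j$. For $t\ge\tau$ we have $Y_j(u_i(t))=Y_j$ for all $h<j\le i$, which proves Equation~\eqref{eq:groupb}.

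The index of $Y_{h+1}$ in $\mathcal F_{h+1}$ determines $\tau$ and the group from which this track was cut. The position of $Y_{h+2}$ in that group takes $\ell_{h+2}-\ell_{h+1}$ more bits, and so on up to $Y_j$. By Equation~\eqref{eq:count}, the total is at most $\ell_j+\lceil\log(rQ)\rceil$ bits. Adding descriptions of $f,h,i,j$ and $\lambda$ proves Equation~\eqref{eq:groupa}.
\end{proof}

\subsection{Joining the stages}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=c\lceil\log(2rk_r)\rceil$, where $c$ is a sufficiently large integer constant. We prove by induction on $i$ that there are a depth $\tau_i\le t_i$ and generators $g_1,\dots,g_i$ of $x^1,\dots,x^i$, which may depend on $i$, such that
\begin{enumerate}[i)]
\item $\K_\pi(u_i(\tau_i))\le\ell_i+i\Delta$;
\item $\K_\pi(g_1,\dots,g_i\mid u_i(t))\le i\Delta$ for all $t\ge\tau_i$;
\item $\K_\pi(g_1,\dots,g_j)\le\ell_j+3i\Delta$ for all $1\le j\le i$.
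\end{enumerate}
We start with $\tau_0=0$ and no generators. Let $i\ge1$ and assume the claim for all smaller indices. Let $f$ be the largest $j<i$ with $\ell_j<k_i$, or $0$ if there is none. By admissibility,
\[
\ell_j\ge k_i\quad(f<j\le i)\qquad\text{and}\qquad\ell_i\ge k_i+k_f,
\]
where $k_0=0$. Let $h$ be the largest $j<i$ with $\tau_j\le t_f$. Since $\tau_f\le t_f$, we have $h\ge f$.

We check the remaining hypothesis of Lemma~\ref{lem:group}. If $h<j<i$, then $\tau_j>t_f$ and $j>f$. So $u_j(t_f)$ can be computed from $u_j(\tau_j)$, as the deepest $f$-checkpoint among its ancestors. By i) for $j$,
\[
\K_\pi(u_j(t_f))\le\ell_j+j\Delta+O(\log r).
\]
For $j=i$, Lemma~\ref{lem:marks} shows that $x^i$ can be computed from the index of its last marked node, which takes $k_i+2$ bits. The number $t_f$ is $0$ or the depth of a marked node in one of $T_1,\dots,T_f$, so it takes $k_f+O(\log r)$ bits. Hence $\K_\pi(u_i(t_f))\le\ell_i+O(\log r)$.

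Lemma~\ref{lem:group} therefore applies with $\lambda=(i-1)\Delta+O(\log r)$. Its error is $e=O(\log(rk_r)+\log c)$, which is an arbitrarily small fraction of $\Delta$ when $c$ is large. Take $\tau_i=\tau$ and $g_{h+1},\dots,g_i$ from the lemma, and take $g_1,\dots,g_h$ from the claim for $h$. Note that $\tau\ge t_f\ge\tau_h$.

Statement i) follows from Equation~\eqref{eq:groupa} with $j=i$, because $\tau$ and $g_i$ determine $u_i(\tau)$.

For ii), let $t\ge\tau$. The node $u_i(t)$ determines $u_h(t)$. By ii) for $h$ and Equations~\eqref{eq:groupb} and~\eqref{eq:pair},
\[
\K_\pi(g_1,\dots,g_i\mid u_i(t))\le h\Delta+2e+O(\log r)\le i\Delta.
\]

Statement iii) is inherited for $j\le h$. For $j>h$, the pair $(\tau,g_{h+1})$ determines $u_h(\tau)$. By ii) for $h$ and Equations~\eqref{eq:groupa} and~\eqref{eq:pair},
\[
\K_\pi(g_1,\dots,g_j)\le\ell_j+\lambda+e+2h\Delta+O(\log r)\le\ell_j+3i\Delta.
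\]
This completes the induction.

Let $E$ be the set of all $r$-tuples of strings that satisfy iii) with $i=r$. It is enumerable from $\pi$ and contains a tuple of generators of $x^1,\dots,x^r$. Apply Lemma~\ref{lem:names} with $d_j=\ell_j+3r\Delta+1$, and let $w_j$ be the first $d_j+j$ bits of the name of this tuple. Let $\bar\pi$ be a self-delimiting code for $\pi$ of length $2|\pi|+1$. A fixed dcq-TM $\mathsf T$, on input $(\bar\pi w_j,\nu)$, finds $j$ from $|w_j|$, decodes $g_j$, and prepares $\rho_j$ to within $1/\nu$. The strings $p_j=c_{\mathsf T}\bar\pi w_j$ form a progressive description. By Equation~\eqref{eq:pi}, their lengths are as claimed.
\end{proof}

\section{On the optimal lengths and the golden ratio}\label{sec:golden}

Theorem~\ref{thm:lower} shows that admissibility is also necessary.

\begin{theorem}\label{thm:converse}
Let $k$ and $\ell$ be nondecreasing sequences of $r$ positive integers, with $\ell$ not admissible for $k$. Then there is a pure product state of $r$ qubits whose $m$-prefixes satisfy $\K(\rho_m)\le k_m+O(\log(rk_r))$ for all $m$, and have no progressive description with $|p_m|\le\ell_m$ for all $m$.
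\end{theorem}

\begin{proof}
Suppose first that $\ell_i<k_i$ for some $i$. Put $\psi(v2^{-k_i})$ on qubit $i$, where $0\le v<2^{k_i}$, and $\ket0$ on the others. Every choice of $v$ meets the complexity bounds. There are fewer than $2^{k_i}$ strings of length at most $\ell_i$, so for some $v$ none of them is a program for $\rho_i$.

Otherwise there are $j<i$ with $\ell_j<k_i$ and $\ell_i<k_i+k_j$. Apply Theorem~\ref{thm:lower} with $a=k_j$ and $b=k_i+d$, for a large constant $d$. Put $\alpha$ on qubit $j$, $\beta$ on qubit $i$, and $\ket0$ on the others. The complexity bounds follow from Equation~\eqref{eq:small}. Suppose that a progressive description with the given lengths exists. Adding to $p_j$ the instruction to keep only the last qubit gives a program $p$ for $\alpha$ of length $|p_j|+O(1)$. The rest of $p_i$ shows that $\K(\beta\mid p)\le|p_i|-|p_j|+O(1)$. For large $d$ we get $|p|\le b$ and $|p|+\K(\beta\mid p)\le a+b$, contradicting Equation~\eqref{eq:dichotomy}.
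\end{proof}

We can now find the smallest factor by which all the stages can simultaneously approach their complexities. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi=1+1/\varphi$.

\begin{theorem}\label{thm:golden}
Write $\rho_m$ for the $m$-prefix of $\rho$.
\begin{enumerate}
\item For every computable $n$-qubit state $\rho$, the chain $\rho_1,\dots,\rho_n$ has a progressive description with
\[
|p_m|\le\varphi\K(\rho_m)+O(n\log(n\K(\rho)))\qquad(1\le m\le n).
\]
\item For every large $b$ there is a pure product state $\rho$ of two qubits, with $\K(\rho_1)=b/\varphi+O(\log b)$ and $\K(\rho_2)=b+O(\log b)$, such that every progressive description satisfies
\[
|p_m|\ge\varphi\K(\rho_m)-O(\log b)\qquad\text{for $m=1$ or for $m=2$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $k_m=\max\{1,\K(\rho_1),\dots,\K(\rho_m)\}$. A prefix is obtained by a partial trace, so $k_m\le\K(\rho_m)+O(\log n)$. Put $\ell_m=\lceil\varphi k_m\rceil$. If $j<i$ and $\ell_j<k_i$, then $k_j<k_i/\varphi$, and so
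\[
k_i+k_j<(1+1/\varphi)k_i=\varphi k_i\le\ell_i.
\]
Thus $\ell$ is admissible, and Theorem~\ref{thm:upper} applies with $r=n$.

(2) Take $\rho=\alpha\otimes\beta$ from Theorem~\ref{thm:lower} with $a=\lceil b/\varphi\rceil$. Equation~\eqref{eq:profile} gives the complexities. In any progressive description, $\K(\beta\mid p_1)\le|p_2|-|p_1|+O(1)$. By Equation~\eqref{eq:dichotomy}, either $|p_1|>b=\varphi\K(\rho_1)+O(\log b)$, or $|p_2|\ge a+b-O(1)=\varphi\K(\rho_2)+O(\log b)$.
\end{proof}

\section{Discussion}\label{sec:disc}

In the dcq-TM model, describing a state in stages has a cost that is absent for strings. In the worst case this cost is governed by pairs of stages, and as a multiplicative factor it is the golden ratio, however many stages there are.

The cost does not come from entanglement or other correlations. Theorem~\ref{thm:lower} uses product states, and its proof works equally well with the diagonal states $\mathrm{diag}(\theta,1-\theta)$, which also satisfy Equation~\eqref{eq:angle}. It comes from the requirement that one program work at every precision. A program that has produced a good approximation is committed to it, and a different program is needed if the state later turns out to lie slightly elsewhere.

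Our characterization concerns the lengths that can be guaranteed from complexity bounds alone. Particular states, such as computational basis states, admit shorter descriptions, and we have not classified the sets of lengths achievable for individual states. The term $O(n)$ in Theorem~\ref{thm:upper} pays for the passage from matrices to binary expansions, so the theorem is informative when the complexities are large compared with the number of qubits. We do not know whether this term can be replaced by $O(\log n)$ for a fixed number of stages. Finally, one can ask the same question for families of subsystems that are not nested.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:names}}

Put $m_j=d_j+j$. We give names of length $m_j$ to initial parts $(g_1,\dots,g_j)$. A part may receive several names, but no name is used twice. A request for a new name is served as follows. For $j=1$, take an unused string of length $m_1$. For $j>1$, take an unused extension of the latest name of $(g_1,\dots,g_{j-1})$. If that part has no name, or if all the extensions of its latest name are used, first request a new name for it. We request one name for each tuple of $E$ when it appears.

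The procedure can fail only by running out of strings of length $m_1$. Let $U_j$ be the number of requests for names of length $m_j$ up to some moment. Then $U_r\le2^{d_r}$. For $j<r$, every request for a part, other than its first, is caused by a different name all of whose extensions are used. Hence
\[
U_j\le2^{d_j}+U_{j+1}2^{m_j-m_{j+1}}.
\]
It follows that $U_12^{-m_1}\le\sum_{j=1}^r2^{-j}<1$, so the procedure never fails. To decode a string of length $m_j$, run the procedure until that string is used as a name.\qed

\subsection{Proof of Lemma~\ref{lem:list}}

A set $P$ of strings of length at most $b$ with $\mu(P)\le2^{-a}$ has at most $2^{b-a}$ elements. There are fewer than $2^{b+1}$ such strings, so there are at most $2^{(b+1)2^{b-a}}$ such sets. For each of them,
\[
\Bigl|\bigcup_{p\in P}R(p)\Bigr|\le2^{a+b+1}\mu(P)\le2^{b+1}\le|S|/2.
\]
A uniformly random $L\in S^M$ therefore has all its entries in this union with probability at most $2^{-M}$. Since $M>(b+1)2^{b-a}$, some list avoids all these events.\qed

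\subsection{Proof of Lemma~\ref{lem:marks}}

Every node of $T_j$ is a prefix of one of fewer than $N_j$ sequences $\xi_{j,w}$. So $T_j$ does not contain $N_j$ pairwise incomparable nodes. Distinct maximal paths eventually diverge, so there are at most $N_j$ of them. A node with $d\ge2$ children increases the number of maximal paths by $d-1\ge d/2$. Hence there are at most $2(N_j-1)$ forks.

Let $z$ be a marked node other than the root, and let $y$ be its nearest marked proper ancestor. When $z$ appeared it had no children, and the descendants of $y$ did not all lie on the path from $y$ to $z$. So this path contains a fork other than $y$. Let $z'$ be the last one, possibly $z$ itself. Starting from $z'$, the tree does not branch before $z$, and $z$ is the first marked node reached. Thus $z'$ determines $z$, and there are at most $2N_j-1$ marked nodes.

If a node appears after one of its siblings, the two are incomparable descendants of its nearest marked ancestor, so it is marked. Hence every node has at most one unmarked child.

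Finally, let $y$ be the last marked node on $x^j$. If $y$ had a descendant outside $x^j$, then two incomparable descendants of $y$ would eventually be listed. The next node of $x^j$ to appear would be marked, a contradiction.\qed

\end{document}
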